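# How Much Does Masking More Help? Sharp Efficiency Bounds and Optimal Masks for Generative Masked Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative masked language models are fitted by predicting hidden tokens, and sampled by a Markov chain that repeatedly hides and redraws tokens. Li et al. (2024) proved that larger masks never increase the asymptotic variance of the fitted parameters. They also proved that this variance is at most $C$ times that of maximum likelihood, where $C$ is the Poincaré constant of the chain. We prove one inequality that implies both statements and gives the optimal rate of improvement. On sequences of length $N$, raising the mask size from $k$ to $\ell$ replaces $C$ by
$$1+\frac{k(N-\ell)}{\ell(N-k)}\,(C-1),$$
and a Pólya urn attains this value. If single-site dynamics relaxes in $\tau$ sweeps, leaving about a $1/(\tau+1)$ fraction of the tokens visible therefore suffices to come within a factor two of maximum likelihood. The best earlier bound required a fraction $2^{-(\tau+1)}$. We also find the exact minimax efficiency of masks of bounded size. Adaptive masking cannot improve it, and the non-adaptive rules that attain it are exactly the weighted balanced block designs.

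## 1 Introduction

A generative masked language model learns the conditional law of some tokens given the others. The rule that selects the hidden tokens affects both how much data training needs and how fast the associated Gibbs sampler mixes. Li et al. (2024) connected these two effects. Let $\Gamma_k$ be the asymptotic covariance of the estimator trained on uniformly random masks of size $k$, let $\mathcal I$ be the Fisher information, and let $C_k$ be the Poincaré constant of the sampler that redraws $k$ tokens. Their Theorems 1 and 2 give
$$\Gamma_{k+1}\preceq\Gamma_k,\qquad\qquad \Gamma_k\preceq C_k\,\mathcal I^{-1}.\tag{1}$$
They also prove the second bound for weighted and adaptive masks.

The first bound has no rate, and the second requires a new mixing estimate for each mask rule. To our knowledge, the best available rate comes from combining (1) with the comparison of $C_k$ and $C_1$ due to Lee (2024). Three questions remain.

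- **(Q1)** By how much does enlarging the mask improve the estimator?
- **(Q2)** If at most $k$ tokens may be hidden, which mask rules are best?
- **(Q3)** Do the answers hold with finitely many samples?

**Our contributions.**

- We give the **optimal rate for masking more**. One step of a sampler with enlarged masks dominates a geometrically distributed number of steps of the original sampler (Theorem 1). This holds for general and adaptive rules, and its weakest case is (1). For uniform masks, the resulting bounds are attained for every pair of mask sizes (Theorem 2).
- We find the **minimax mask rules** (Theorem 3). We also reduce the worst case of every non-adaptive rule to a problem about $N\times N$ matrices, up to a factor $\tau/(\tau-1)$ (Theorem 4).
- We carry the rate over to **finite samples** (Proposition 1). We show that the same rate is false for the entropy constants used in the finite-sample bound of Li et al. (Proposition 2).

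## 2 Theoretical framework

### 2.1 Setup and notation

Let $\Omega$ be a finite vocabulary with $|\Omega|\ge2$, let $N\ge2$, and let $p$ be a strictly positive distribution on $\Omega^N$. Inner products and norms of functions on $\Omega^N$ are taken in $L^2(p)$, and $L_0^2$ is the subspace of mean-zero functions. For $K\subseteq[N]$, write $X_{-K}$ for the coordinates outside $K$, and put $Q_Kf=f-\mathbb E[f\mid X_{-K}]$.

**Definition 1 (Mask rules and pseudolikelihood).** A *mask rule* is a kernel $\pi(K\mid x)$ from sequences to subsets of $[N]$. It is *oblivious* if it does not depend on $x$, and *adaptive* otherwise. Draw $X\sim p$ and $K\sim\pi(\cdot\mid X)$, and let $Y=(K,X_{-K})$. Given $n$ independent copies of $(X,Y)$, the *maximum pseudolikelihood estimator* (MPLE) maximizes
$$\sum_{j=1}^n\log p_\theta\big(X^{(j)}\mid Y^{(j)}\big),$$
where the conditionals are those of the joint law $p_\theta(x)\pi(K\mid x)$.

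**Definition 2 (Block dynamics).** One step of the block dynamics draws $Y$ given the current sequence and then redraws the sequence from $p(\cdot\mid Y)$. Its transition operator is $P_\pi f=\mathbb E[\,\mathbb E[f\mid Y]\mid X]$, which is self-adjoint with $0\preceq P_\pi\preceq I$. Put $L_\pi=I-P_\pi$ and
$$\mathcal E_\pi(f)=\langle f,L_\pi f\rangle=\mathbb E\,\mathrm{Var}(f(X)\mid Y).$$
The *Poincaré constant* $C_\pi(p)$ is the least $C\le\infty$ such that $\mathrm{Var}(f)\le C\,\mathcal E_\pi(f)$ for all $f:\Omega^N\to\mathbb R$.

A subscript $k$ denotes the uniform rule on sets of size $k$. Functions of one coordinate show that $C_k(p)\ge N/k$. We measure the dependence in $p$ by the single-site relaxation time in sweeps,
$$\tau(p)=C_1(p)/N\ge1 .$$
This is the least $\tau$ with $\mathrm{Var}(f)\le\tau\sum_i\|Q_{\{i\}}f\|^2$ for all $f$.

**Assumption 1 (Regular, realizable model).** We have $p=p_{\theta^*}$ for an interior point $\theta^*$ of $\Theta\subseteq\mathbb R^d$. Near $\theta^*$, each $p_\theta(x)$ is positive and twice continuously differentiable. The score $s=\nabla_\theta\log p_\theta|_{\theta^*}$ has covariance $\mathcal I\succ0$.

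The gradient of $\log p_\theta(X\mid Y)$ at $\theta^*$ is $s(X)-\mathbb E[s\mid Y]$. Its covariance is
$$H_\pi=\mathbb E\,\mathrm{Cov}(s(X)\mid Y).$$

**Lemma 1 (Li et al., 2024, Lemmas 1 and 2 and Appendix C).** *Under Assumption 1, $H_\pi$ is also the Hessian at $\theta^*$ of the population loss $-\mathbb E\log p_\theta(X\mid Y)$. If $H_\pi\succ0$, a consistent MPLE satisfies $\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Gamma_\pi)$ with $\Gamma_\pi=H_\pi^{-1}$.*

We call $\mathcal I-H_\pi$ the *lost information*. For the family $p_\theta\propto p\,e^{\theta f}$ at $\theta^*=0$, we have $\Gamma_\pi\mathcal I=\mathrm{Var}(f)/\mathcal E_\pi(f)$. Hence $C_\pi(p)$ is exactly the largest variance inflation, relative to maximum likelihood, among all models through $p$. Upper and lower bounds on $C_\pi(p)$ are therefore statistical statements as well.

### 2.2 Sharp asymptotic efficiency via comparison of samplers

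#### 2.2.1 A rate for masking more

The gain from enlarging a mask is controlled by how little the large mask reveals about the small one.

**Definition 3 (Enlargement).** Let $0<r\le1$. A rule $\pi'$ is an *$r$-enlargement* of $\pi$ if a set $K'\supseteq K$ can be drawn from $Y$ and independent randomness so that the following two conditions hold given $X=x$, for every $x$:

1. $K'$ has law $\pi'(\cdot\mid x)$.
2. $\mathrm{Var}\big(\mathbb E[\varphi(K)\mid K']\big)\le r\,\mathrm{Var}(\varphi(K))$ for every function $\varphi$.

Thus $r$ bounds the squared maximal correlation between the two masks. It does not involve $p$, and the second condition always holds with $r=1$. The following values are classical computations, which we include in Appendix B.

**Lemma 2 (Standard enlargements).**

1. *Uniform masks of size $\ell$ enlarge those of size $k$, for $1\le k\le\ell<N$, with $r=r_{k,\ell}:=\dfrac{k(N-\ell)}{\ell(N-k)}$.*
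2. *Independent masking at rate $a'$ enlarges independent masking at rate $a$, for $0<a\le a'<1$, with $r=\dfrac{a(1-a')}{a'(1-a)}$.*
3. *The union of $m$ independent draws from an oblivious rule enlarges that rule with $r=1/m$.*

Let $X^0,X^1,\dots$ be the stationary block dynamics for $\pi$, and put $R_t=\mathrm{Cov}(s(X^0),s(X^t))$. Then
$$\mathcal I-H_\pi=R_1\succeq R_2\succeq\cdots\succeq0 .$$

**Theorem 1 (Rate for masking more).** *Let Assumption 1 hold, and let $\pi'$ be an $r$-enlargement of $\pi$.*

*(a) With no mixing assumption,*
$$P_{\pi'}\preceq\sum_{t\ge1}r(1-r)^{t-1}P_\pi^{\,t},\qquad\qquad \mathcal I-H_{\pi'}\preceq\sum_{t\ge1}r(1-r)^{t-1}R_t .$$

*(b) If $C_\pi(p)\le C<\infty$, the lost information contracts:*
$$\mathcal I-\Gamma_{\pi'}^{-1}\preceq\frac{rC}{rC+1-r}\,\big(\mathcal I-\Gamma_\pi^{-1}\big).$$

*(c) Under the same condition, $C_{\pi'}(p)\le1+r(C-1)$ and*
$$\Gamma_{\pi'}\preceq\mathcal I^{-1}+r\,\mathcal I^{-1}\Big(\sum_{t\ge1}R_t\Big)\mathcal I^{-1}\preceq\big(1+r(C-1)\big)\,\mathcal I^{-1}.$$

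The proof is in Appendix A. It takes a residual that is centered given the small mask's context and averages it over the small masks compatible with the large one. The average is still centered, and its variance given $X$ has shrunk by the factor $r$.

**Remark 1.** With $r=1$, part (b) gives $\Gamma_{\pi'}\preceq\Gamma_\pi$, which contains Theorem 1 of Li et al. With $r=1$ and $\pi'=\pi$, part (c) gives their Theorems 2 and 3. When $r<1$, the factor in (b) is strictly below one. The first bound in (c) uses only the autocovariances of the score, so slow modes orthogonal to the score do not affect it.

#### 2.2.2 The rate cannot be improved

Define
$$C_k^*(\tau)=\frac Nk\Big(1+\frac{N-k}{N-1}(\tau-1)\Big)=1+\frac{N-k}{k}\cdot\frac{N\tau-1}{N-1}.\tag{2}$$
Theorem 1(c) and Lemma 2 give the following.

**Corollary 1 (Uniform masks).** *For every $p$, the quantity $\frac{k}{N-k}\,(C_k(p)-1)$ is nonincreasing in $1\le k<N$. In particular $C_k(p)\le C_k^*(\tau(p))$, and under Assumption 1, $\Gamma_k\preceq C_k^*(\tau(p))\,\mathcal I^{-1}$.*

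**Remark 2 (Comparison with the previous rate).** Lee (2024, Corollary 3.6) proves, with $\tau=\tau(p)$,
$$C_k(p)\le\Big[1-\Big(1-\frac k{N+1}\Big)^{1/(\tau+1)}\Big]^{-1}.\tag{3}$$
Fix the masking ratio $a=k/N$ and take $N$ and $\tau$ large. Then (3) is asymptotic to $\tau/\log\frac1{1-a}$, while (2) is asymptotic to $\tau(1-a)/a$. The two agree to first order for light masking and separate for heavy masking. To certify $\Gamma_k\preceq2\mathcal I^{-1}$, (3) needs $1-a\le2^{-(\tau+1)}$. For (2), the threshold on $1-a$ tends to $1/(\tau+1)$ as $N\to\infty$.

The next theorem shows that no better bound follows from knowing both the Poincaré constant and the efficiency at size $k$.

**Theorem 2 (Sharpness).** *Fix $\Omega$, $1\le k<N$, $C>N/k$ and $e\in[1/C,1]$. There is a one-parameter exponential family with $C_k(p)=C$ and $H_k=e\,\mathcal I$ that has the following property. For every $k\le\ell<N$, with $r=r_{k,\ell}$, the bounds of Theorem 1 on $\mathcal I-H_\ell$ and on $C_\ell(p)$ are equalities. If $e=1/C$, both bounds on $\Gamma_\ell$ in (c) are equalities too.*

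The data distribution is a Pólya urn, and the proof is in Appendix C.

#### 2.2.3 Optimal masks, with and without adaptivity

Computing a conditional by enumeration takes $|\Omega|^{|K|}$ terms, so it is natural to cap the mask size. Call an oblivious rule *$k$-balanced* if $|K|=k$ almost surely and
$$\mathbb P(i\in K)=\frac kN,\qquad \mathbb P(i,j\in K)=\frac{k(k-1)}{N(N-1)}\quad(i\ne j).$$
These rules are the weighted balanced block designs.

**Theorem 3 (Minimax mask rules).** *Let $1\le k<N$ and $\tau>1$, and let $\pi$ be a rule that hides at most $k$ tokens.*

*(a) On every vocabulary, and even if $\pi$ is adaptive, some $p$ has $\tau(p)=\tau$ and $C_\pi(p)\ge C_k^*(\tau)$.*

*(b) If $\pi$ is $k$-balanced, then $C_\pi(p)\le C_k^*(\tau)$ whenever $\tau(p)\le\tau$.*

*(c) If $\pi$ is oblivious and not $k$-balanced, some $p$ on some finite vocabulary has $\tau(p)\le\tau$ and $C_\pi(p)>C_k^*(\tau)$.*

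The proof is in Appendix E. The minimax variance inflation is thus exactly $C_k^*(\tau)$, and short lists of masks can attain it. For $N=57$ and $k=49$, the 57 complements of lines in the projective plane of order 7 have the same worst-case efficiency as all $\binom{57}{49}>10^9$ masks.

Now let $\pi$ be any oblivious rule that hides each position with positive probability. Let $W_\pi(\tau)$ be the supremum of $C_\pi(p)$ over all finite vocabularies and all $p$ with $\tau(p)\le\tau$. Define
$$U_\pi(\tau)=\sup_{A,\,b}\ \frac{b^\top A^{-1}b}{\mathbb E\big[b_K^\top(A_{KK})^{-1}b_K\big]},\tag{4}$$
where $b\in\mathbb R^N\setminus\{0\}$ and $A$ ranges over positive definite $N\times N$ matrices with $A\succeq\mathrm{diag}(A)/\tau$. The ratio in (4) is $\mathrm{Var}(f)/\mathcal E_\pi(f)$ for a linear function of a Gaussian vector with precision matrix $A$.

**Theorem 4 (Gaussians are nearly the worst case for every rule).** *For $\tau>1$,*
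$$U_\pi(\tau)\le W_\pi(\tau)\le\frac{\tau}{\tau-1}\,U_\pi(\tau).$$

The proof is in Appendix F.

**Remark 3 (Span masking).** Cut $[N]$ into $m\ge2$ equal spans, and suppose that each mask is a union of spans of total size $k$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on spans and sum to zero. The matrix $A=\tau^{-1}I+\frac{N(1-1/\tau)}{m-1}\Pi$ has unit diagonal, and the rows of $A_{KK}$ sum to $\tau^{-1}+\frac{(N-k)(1-1/\tau)}{m-1}$. Taking $b=\mathbf 1$ gives
$$W_\pi(\tau)\ge\frac Nk\Big(1+\frac{N-k}{m-1}(\tau-1)\Big).$$
Compared with (2), the term due to dependence is multiplied by at least the span length $N/m$.

### 2.3 Finite samples: variance versus entropy

Two standard arguments carry the rate over to total variation at any sample size. They are the likelihood-ratio bound for Hellinger distance (see Zhang, 2006) and the Poincaré inequality applied to the square root of a density ratio (see Huggins et al., 2018).

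**Proposition 1 (Finite-sample bound).** *Suppose that $p=p_{\theta^*}$ and that every $p_\theta$ is positive. Suppose that $\Theta$ can be split into $J$ cells, on each of which $\log p_\theta(x\mid y)$ varies by at most $\epsilon/2$ for every possible pair $(x,y)$. Then with probability at least $1-\delta$, every MPLE satisfies*
$$D_{\rm TV}(p_{\hat\theta},p)^2\le C_\pi(p_{\hat\theta})\Big(\frac{2\log(J/\delta)}n+\epsilon\Big).$$
*For a $k$-balanced rule, the first factor is at most $C_k^*(\tau(p_{\hat\theta}))$.*

The proof is in Appendix G. Theorem 4 of Li et al. uses the same covering condition and also evaluates its constant at the learned model. It further needs a lower bound on the conditionals, has an additive term of order $(|\Omega|^{3N}/\delta n)^{1/2}$, and uses an entropy constant in place of $C_\pi$.

The last difference affects the rate. Let $C_k^{\rm ent}(p)$ be the least $C$ such that, for all distributions $q$,
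$$D_{\rm KL}(q,p)\le C\,\mathbb E_{|K|=k}\,\mathbb E_{X\sim q}\,D_{\rm KL}\big(q(\cdot\mid X_{-K}),\,p(\cdot\mid X_{-K})\big).$$
Expanding around $q=p$ shows that $C_k\le C_k^{\rm ent}$.

**Proposition 2 (The rate fails for entropy).** *Fix $N$ and $T\ge1$. On $\{0,1\}^N$, let $p_\beta(x)\propto\exp(-\beta|x|^{1/T})$, where $|x|=\sum_ix_i$. Then for $1\le k\le N$,*
$$\limsup_{\beta\to\infty}C_1^{\rm ent}(p_\beta)\le NT,\qquad\qquad\liminf_{\beta\to\infty}C_k^{\rm ent}(p_\beta)\ge\frac1{1-(1-k/N)^{1/T}} .$$

The proof is in Appendix H. Take an integer $T\ge2$ dividing $N$, and leave $N/T$ tokens visible. In the limit, the entropy constant is at least $T/\log T$, whereas Corollary 1 bounds the Poincaré constant by $C_k^*(T)\le4$. A bound of the shape (3) is therefore unavoidable for entropy.

## 3 Related works

Pseudolikelihood goes back to Besag (1975). Liang and Jordan (2008) compared composite likelihoods asymptotically, and Koehler et al. (2023) tied the efficiency of score matching and pseudolikelihood to functional inequalities. Our setting is that of Li et al. (2024). Cai and Shi (2026) study the complementary regime of well-separated modes, where large visible contexts hide the mode weights from the loss.

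The closest comparison of samplers is that of Lee (2024), recently applied by Blanca et al. (2026). Lee's proof treats variance and entropy together, and Proposition 2 shows that a bound valid for both cannot reach (2). Anari et al. (2024) proved that a single-site spectral gap implies spectral independence, which in our notation reads $N(1-1/C_{N-1})\le\tau$. Corollary 1 recovers this with right side $(N\tau-1)/(N+\tau-2)$. For Gaussian noise in place of masks, a rate of the same rational form as ours appears in the analysis of the proximal sampler by Chen et al. (2022).

Several of our tools come from elsewhere. The link between two-step Gibbs samplers and maximal correlation is due to Liu et al. (1994). Bounding a sum of projections through a low-energy decomposition is Lions's lemma from domain decomposition (see Xu, 1992). The weights in the proof of Theorem 3(b) are those of Horvitz and Thompson (1952). For linear functions of a Gaussian vector, that part of the theorem follows from a matrix inequality of Qu et al. (2016, Lemma 2), proved for randomized Newton methods.

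## 4 Conclusion

Enlarging a mask multiplies the worst-case excess variance $C-1$ by at most the squared maximal correlation between the old and new masks. For uniform masks this factor is exact, and it leads to the minimax mask rules.

Our statistical results concern realizable models trained on the joint conditional law of the hidden block. They do not cover losses that factorize over hidden tokens. Theorem 3 is a worst-case statement, so a rule tailored to a known distribution may do better. We do not know whether the factor $\tau/(\tau-1)$ in Theorem 4 can be removed.

---

# Supplementary Material

## A Proof of Theorem 1: Rate for masking more

Write $P=P_\pi$, $L=L_\pi$ and $Y'=(K',X_{-K'})$. The set $K'$ contains $K$ and is drawn from $Y$, so $Y'$ is independent of $X$ given $Y$.

**Step 1: averaging a residual.** Fix $h:\Omega^N\to\mathbb R$ and put
$$g=h(X)-\mathbb E[h(X)\mid Y],\qquad g'=\mathbb E[g\mid X,K'].$$
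Then $\mathbb E[g'\mid X]=\mathbb E[g\mid X]=Lh$ and $\mathbb Eg^2=\langle h,Lh\rangle$.

Conditional independence gives $\mathbb E[g\mid Y,Y']=0$. Since $Y'$ is a function of $(X,K')$,
$$\mathbb E[g'\mid Y']=\mathbb E[g\mid Y']=0.\tag{A.1}$$

Given $X$, the variable $g$ is a function of $K$. Definition 3 therefore gives $\mathrm{Var}(g'\mid X)\le r\,\mathrm{Var}(g\mid X)$. Taking expectations,
$$\mathbb E(g')^2\le\|Lh\|^2+r\big(\langle h,Lh\rangle-\|Lh\|^2\big)=\langle h,LMh\rangle,\tag{A.2}$$
where $M=rI+(1-r)L=I-(1-r)P\succ0$.

**Step 2: comparing the samplers.** For any $f$, use $u^2\ge2uv-v^2$ with $u=f(X)-\mathbb E[f\mid Y']$ and $v=g'$. By (A.1) and (A.2),
$$\mathcal E_{\pi'}(f)\ge2\,\mathbb E[f(X)g']-\mathbb E(g')^2\ge2\langle f,Lh\rangle-\langle h,LMh\rangle .$$
Choose $h=M^{-1}f$. As $L$ and $M$ commute, the right side is $\langle f,LM^{-1}f\rangle$. Hence
$$L_{\pi'}\succeq LM^{-1},\qquad P_{\pi'}\preceq rPM^{-1}=\sum_{t\ge1}r(1-r)^{t-1}P^t.\tag{A.3}$$

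**Step 3: passing to the estimator.** Define $V:\mathbb R^d\to L_0^2$ by $Vv=v^\top s$. Then
$$\mathcal I=V^*V,\qquad H_{\pi'}=V^*L_{\pi'}V,\qquad R_t=V^*P^tV,$$
so (A.3) proves (a).

From now on restrict all operators to $L_0^2$, and assume $L\succeq I/C$. Then $M\succeq(r+(1-r)/C)I$. Since $M$ commutes with $P\succeq0$,
$$rPM^{-1}\preceq\frac{rC}{rC+1-r}\,P .$$
Together with (A.3), this proves (b).

Inverting the first inequality in (A.3) gives
$$L_{\pi'}^{-1}\preceq rL^{-1}+(1-r)I=I+r\sum_{t\ge1}P^t\preceq\big(1+r(C-1)\big)I,\tag{A.4}$$
which bounds $C_{\pi'}(p)$. The operator $L_{\pi'}^{1/2}VH_{\pi'}^{-1}V^*L_{\pi'}^{1/2}$ is an orthogonal projection, so $VH_{\pi'}^{-1}V^*\preceq L_{\pi'}^{-1}$. Therefore $\mathcal I\,\Gamma_{\pi'}\,\mathcal I\preceq V^*L_{\pi'}^{-1}V$, and (A.4) proves (c). ∎

## B Proof of Lemma 2: Standard enlargements

**Part 1.** Enlarge the mask by one uniformly random new position at a time. For a function $\varphi$ on $j$-sets, let $(U_j\varphi)(S)$ be the sum of $\varphi$ over the $j$-subsets of the $(j+1)$-set $S$. In this part, norms are Euclidean.

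Comparing matrix entries gives the usual identity
$$U_j^\top U_j=U_{j-1}U_{j-1}^\top+(N-2j)I .$$
Both $U_j$ and $U_j^\top$ map sum-zero vectors to sum-zero vectors, and they have the same norm on those subspaces. Since $(j-1)(N-j)+N-2j=j(N-j-1)$, induction from $j=0$ gives
$$\|U_j\varphi\|^2\le j(N-j-1)\|\varphi\|^2\quad\text{for sum-zero }\varphi .$$

The conditional expectation of $\varphi$ given the next set is $U_j\varphi/(j+1)$, and $\binom N{j+1}=\frac{N-j}{j+1}\binom Nj$. One step therefore multiplies the variance by at most $\frac{j(N-j-1)}{(j+1)(N-j)}$. The successive sets form a Markov chain, so these factors multiply. Their product over $j=k,\dots,\ell-1$ is $r_{k,\ell}$.

**Part 2** (compare Witsenhausen, 1975). Add each visible position independently with probability $(a'-a)/(1-a)$. Let $\chi_i$ and $\chi_i'$ be the standardized indicators of $i\in K$ and $i\in K'$. Since $\mathbb P(i\in K\mid K')=(a/a')\mathbf 1_{i\in K'}$, we have $\mathbb E[\chi_i\mid K']=\sqrt r\,\chi_i'$. By independence across positions, conditioning on $K'$ sends $\prod_{i\in S}\chi_i$ to $r^{|S|/2}\prod_{i\in S}\chi_i'$. These products form orthonormal bases, which proves the claim.

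**Part 3** (compare Dembo et al., 2001). Let $K=K_1$ and $K'=K_1\cup\dots\cup K_m$. By symmetry,
$$\mathbb E[\varphi(K_1)\mid K']=\mathbb E\Big[\frac1m\sum_j\varphi(K_j)\,\Big|\,K'\Big].$$
The right side has variance at most $\mathrm{Var}(\varphi(K))/m$. ∎

## C Proof of Theorem 2: Sharpness

For $\tau>1$, put $\alpha=(N-1)/(\tau-1)$. Let $p$ be the exchangeable Pólya urn law
$$p(X_{j+1}=a\mid X_1,\dots,X_j)=\frac{\#\{i\le j:X_i=a\}+\alpha/|\Omega|}{j+\alpha}.$$
Fix a nonzero $u:\Omega\to\mathbb R$ with $\sum_au(a)=0$, and put $f(x)=\sum_iu(x_i)\in L_0^2$.

**Step 1: a common eigenfunction.** By exchangeability and the urn rule,
$$\mathbb E[f\mid X_S]=\frac{N+\alpha}{|S|+\alpha}\sum_{i\in S}u(X_i).$$
Averaging over $|S|=N-j$ gives
$$L_jf=\frac{\alpha j}{N(N-j+\alpha)}\,f=\frac f{C_j^*(\tau)}.\tag{C.1}$$
By exchangeability again,
$$\|Q_Kf\|^2=\|f\|^2/C_{|K|}^*(\tau)\quad\text{for every nonempty }K.\tag{C.2}$$

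**Step 2: this eigenfunction is the slowest.** We use path coupling (Bubley and Dyer, 1997). Take two sequences that differ at one position, and update the same random position in both. If it is the differing position, they can be made to agree. Otherwise the two conditional laws are at total variation distance $1/(N-1+\alpha)$. Under an optimal coupling, the expected Hamming distance after the step is
$$\frac{N-1}N\Big(1+\frac1{N-1+\alpha}\Big)=1-\frac1{N\tau}.$$
So $P_1$ contracts Hamming Lipschitz constants by this factor. Applying this to its nonconstant eigenfunctions gives $C_1(p)\le N\tau$. Corollary 1 and (C.1) now show that $C_j(p)=C_j^*(\tau)$ for all $1\le j<N$. In particular $\tau(p)=\tau$.

**Step 3: the model.** Choose $\tau$ with $C_k^*(\tau)=C$. By (2), $C_\ell(p)=1+r(C-1)$.

Let $f_0(x)=\prod_iu(x_i)/p(x)$. Summing over a hidden coordinate shows that $\mathbb E[f_0\mid X_{-K}]=0$ for every nonempty $K$. Hence $P_jf_0=0$ for all $j\ge1$, and $f_0$ is orthogonal to $f$ and to constants.

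Choose $t\in[0,1]$ with $t(1-1/C)=1-e$, and put
$$s=\sqrt t\,\frac f{\|f\|}+\sqrt{1-t}\,\frac{f_0}{\|f_0\|},\qquad p_\theta\propto p\exp(\theta s),\qquad\theta^*=0 .$$
Then $\mathcal I=1$ and $1-H_j=t(1-1/C_j(p))$. Thus $H_k=e$ and
$$1-H_\ell=t\,\frac{r(C-1)}{1+r(C-1)}=\frac{rC}{rC+1-r}\,(1-H_k).$$
This is equality in Theorem 1(b). By Appendix A, the bound in (a) lies between the two sides, so it is attained too. If $e=1/C$, then $t=1$ and $\Gamma_\ell=1+r(C-1)$, which forces equality throughout (c). ∎

## D Two lemmas on oblivious rules

Suppose that $\tau(p)\le\tau$, and fix a nonzero $f\in L_0^2$. The operator $\Lambda=\sum_iQ_{\{i\}}$ satisfies $\Lambda\succeq I/\tau$ on $L_0^2$. Put
$$h=\Lambda^{-1}f,\qquad g_i=Q_{\{i\}}h,\qquad G_{ij}=\langle g_i,g_j\rangle .$$
Then $\sum_ig_i=f$, and
$$\mathbf 1^\top G\mathbf 1=\|f\|^2,\qquad\mathrm{Tr}\,G=\langle h,\Lambda h\rangle=\langle f,\Lambda^{-1}f\rangle\le\tau\|f\|^2.\tag{D.1}$$

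**Lemma 3 (Unbiased weights).** *Let $\pi$ be oblivious. Let $w=w(K)\in\mathbb R^N$ vanish outside $K$ and satisfy $\mathbb Ew=\mathbf 1$. Then $\|f\|^4\le\mathcal E_\pi(f)\,\mathbb E[w^\top Gw]$.*

*Proof.* Put $g=\sum_iw_i(K)g_i(X)$. For $i\in K$ we have $\mathbb E[g_i\mid X_{-K}]=0$. Since $K$ and $X$ are independent,
$$\mathbb E[g\mid Y]=0,\qquad\mathbb E[g\mid X]=f,\qquad\mathbb Eg^2=\mathbb E[w^\top Gw].$$
Apply Cauchy–Schwarz to $\|f\|^2=\mathbb E[(f-\mathbb E[f\mid Y])\,g]$. ∎

**Lemma 4 (Quantized Gaussians).** *Let $\pi$ be oblivious, let $A\succ0$ satisfy $A\succeq\mathrm{diag}(A)/\tau$, and let $b\in\mathbb R^N$. There are positive distributions $p_m$ on finite vocabularies, with $\tau(p_m)\le\tau$, and functions $f_m$ such that, under $p_m$,*
$$\mathrm{Var}(f_m)\to b^\top A^{-1}b,\qquad\mathcal E_\pi(f_m)\to\mathbb E\big[b_K^\top(A_{KK})^{-1}b_K\big].$$

*Proof.* Let $Z\sim\mathcal N(0,A^{-1})$. We first recall why, for every square-integrable $F$,
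$$\mathrm{Var}(F)\le\tau\sum_i\mathbb E\,\mathrm{Var}(F\mid Z_{-i})\tag{D.2}$$
(see Amit, 1996). Put $v_i=A^{1/2}e_i/\sqrt{A_{ii}}$, a unit vector. Conditioning on $Z_{-i}$ is the same as conditioning on the projection of the standard Gaussian $A^{1/2}Z$ onto $v_i^\perp$. Identify the Hermite polynomials of degree $j\ge1$ with symmetric $j$-tensors. On them, this conditional expectation acts as
$$(I-v_iv_i^\top)^{\otimes j}\preceq(I-v_iv_i^\top)\otimes I^{\otimes(j-1)}$$
(Janson, 1997, Chapter 4). Since $\sum_iv_iv_i^\top=A^{1/2}\mathrm{diag}(A)^{-1}A^{1/2}\succeq I/\tau$, summing over $i$ proves (D.2).

Take nested finite partitions of $\mathbb R$ into intervals of positive length that together generate the Borel sets. Let $Z^m$ record the cell of each coordinate in the $m$-th partition, and let $p_m$ be its law. Conditioning on less information increases the expected conditional variance, so (D.2) gives $\tau(p_m)\le\tau$.

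Put $F=b^\top Z$ and $f_m=\mathbb E[F\mid Z^m]$. By martingale convergence in $L^2$, we have $f_m\to F$ and, for every $K$,
$$\mathbb E[f_m\mid Z^m_{-K}]=\mathbb E[F\mid Z^m_{-K}]\to\mathbb E[F\mid Z_{-K}].$$
The limits follow because $\mathrm{Cov}(Z_K\mid Z_{-K})=(A_{KK})^{-1}$. ∎

## E Proof of Theorem 3: Minimax mask rules

**Part (a).** Identify $\Omega$ with a cyclic group, and take $p$ and $f$ from Appendix C. For $z\in\Omega^N$, put $p_z(x)=p(x+z)$ and $f_z(x)=f(x+z)$. Relabeling tokens preserves $\tau(p)$ and the variance of $f$.

The conditional mean is the best predictor among functions of $(K,X_{-K})$. Comparing it with the predictor that ignores the dependence of $K$ on $X$ gives, under $p_z$,
$$\mathcal E_\pi(f_z)\le\sum_x\sum_K\pi(K\mid x)\,p(x+z)\,\big[(Q_Kf)(x+z)\big]^2,$$
where $Q_K$ is computed under $p$. The average of the right side over uniform $z$ is
$$|\Omega|^{-N}\sum_x\sum_K\pi(K\mid x)\,\|Q_Kf\|^2\le\frac{\|f\|^2}{C_k^*(\tau)},$$
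by (C.2) and because $C_j^*(\tau)$ decreases in $j$. Some $z$ therefore has $C_\pi(p_z)\ge C_k^*(\tau)$.

**Part (b).** Take $w=\frac Nk\mathbf 1_K$. For a $k$-balanced rule, $\mathbb Ew=\mathbf 1$ and
$$\mathbb E[ww^\top]=\frac Nk\Big(\frac{N-k}{N-1}\,I+\frac{k-1}{N-1}\,\mathbf 1\mathbf 1^\top\Big).$$
By (D.1), $\mathbb E[w^\top Gw]\le C_k^*(\tau)\|f\|^2$. Lemma 3 gives $\|f\|^2\le C_k^*(\tau)\,\mathcal E_\pi(f)$. This argument also covers $\tau=1$.

**Part (c).** If some position is never hidden, then $C_\pi(p)=\infty$ for every $p$. Otherwise, by Lemma 4, it suffices to find an admissible pair $(A,b)$ whose ratio in (4) exceeds $C_k^*(\tau)$.

Put $\rho=(1-1/\tau)/(N-1)$ and $A_0=(1+\rho)I-\rho\mathbf 1\mathbf 1^\top$. This matrix has unit diagonal. Its eigenvalue on $\mathbf 1$ is $1/\tau$, and its eigenvalue on $\mathbf 1^\perp$ is $1+\rho>1/\tau$. The rows of $(A_0)_{KK}$ sum to $\mu_{|K|}$, where $\mu_j=1-(j-1)\rho$. The ratio at $(A_0,\mathbf 1)$ is therefore
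$$\frac{N\tau}{\mathbb E[\,|K|/\mu_{|K|}]}\ge\frac{N\tau\mu_k}k=C_k^*(\tau).$$
A rule can fail to be balanced in three ways.

1. *Some mask has fewer than $k$ elements.* The inequality above is then strict, because $j/\mu_j$ is strictly increasing.

2. *All masks have size $k$, but the vector $z_i=k/N-\mathbb P(i\in K)$ is nonzero.* Then $z\perp\mathbf 1$. Take $A=A_0$ and $b=\mathbf 1+\varepsilon z$. At $\varepsilon=0$, the numerator in (4) has derivative $2\tau z^\top\mathbf 1=0$. The denominator has derivative
$$\frac2{\mu_k}\sum_iz_i\,\mathbb P(i\in K)=-\frac2{\mu_k}\sum_iz_i^2<0 .$$

3. *All masks have size $k$ and $z=0$, but some pair probability is wrong.* Put $B_{ii}=0$ and $B_{ij}=\mathbb P(i,j\in K)-\frac{k(k-1)}{N(N-1)}$ for $i\ne j$. Then $B\ne0$ and $B\mathbf 1=0$. Take $b=\mathbf 1$ and $A=A_0+\varepsilon B$. For small $\varepsilon$, this matrix has unit diagonal and least eigenvalue $1/\tau$, so it is admissible. The numerator stays equal to $N\tau$. At $\varepsilon=0$, the denominator has derivative
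$$-\mu_k^{-2}\,\mathbb E[\mathbf 1_K^\top B\mathbf 1_K]=-\mu_k^{-2}\sum_{i,j}B_{ij}^2<0 .$$

In the last two cases, a small $\varepsilon>0$ gives a ratio above $C_k^*(\tau)$. ∎

## F Proof of Theorem 4: Gaussians are nearly the worst case

Lemma 4 gives the lower bound. For the upper bound, we may assume that $U=U_\pi(\tau)$ is finite. Take $p,f,h,g_i,G$ as in Appendix D. We turn $G$ into an admissible precision matrix and then use the optimal weights for that matrix.

**Step 1: constructing the matrix.** Put $c_i=G_{ii}=\langle g_i,h\rangle$, $D=\mathrm{diag}(G)$ and $\sigma=\sum_ic_i$. Then $\sigma=\langle h,\Lambda h\rangle\ge\|h\|^2/\tau>0$. For $a\in\mathbb R^N$, Cauchy–Schwarz gives
$$(a^\top c)^2=\Big\langle\sum_ia_ig_i,\,h\Big\rangle^2\le\tau\sigma\,a^\top Ga .$$
Thus $G\succeq cc^\top/(\tau\sigma)$. For $\eta>0$, put
$$B=G+\tau^{-1}\big(D-cc^\top/\sigma\big)+\eta I .$$
The matrix $D-cc^\top/\sigma$ is positive semidefinite and annihilates $\mathbf 1$. Hence $B\succeq G$ and $\mathbf 1^\top B\mathbf 1=\|f\|^2+\eta N$. Also $B\succeq D/\tau+\eta I\succ0$, so
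$$\mathrm{diag}(B)\preceq(1+1/\tau)D+\eta I\preceq(\tau+1)B .$$

Let $A=(1-\tau^{-2})B+\tau^{-2}\mathrm{diag}(B)$, which has the same diagonal as $B$. The previous inequalities give
$$A\succeq\Big(\frac{1-\tau^{-2}}{\tau+1}+\tau^{-2}\Big)\mathrm{diag}(A)=\frac{\mathrm{diag}(A)}\tau,\qquad(1-\tau^{-2})\,G\preceq A\preceq(1+\tau^{-1})\,B .$$
In particular $A$ is admissible in (4).

**Step 2: choosing the weights.** Pad $(A_{KK})^{-1}$ with zeros to an $N\times N$ matrix, and let $M\succ0$ be its expectation. By (4), $A^{-1}\preceq UM$, so $M^{-1}\preceq UA$.

The vector $w=(A_{KK})^{-1}M^{-1}\mathbf 1$ vanishes outside $K$, has mean $\mathbf 1$, and satisfies $\mathbb E[w^\top Aw]=\mathbf 1^\top M^{-1}\mathbf 1$. Therefore
$$\mathbb E[w^\top Gw]\le\frac{U\,\mathbf 1^\top A\mathbf 1}{1-\tau^{-2}}\le\frac\tau{\tau-1}\,U\,\big(\|f\|^2+\eta N\big).$$
Apply Lemma 3 and let $\eta\to0$ to obtain $\|f\|^2\le\frac\tau{\tau-1}U\,\mathcal E_\pi(f)$. ∎

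## G Proof of Proposition 1: Finite-sample bound

**Step 1: the conditionals are close.** Put $B(\theta)=\mathbb E\sqrt{p_\theta(X\mid Y)/p(X\mid Y)}$, and fix a representative $\theta_i$ of each cell. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\prod_{j=1}^n\sqrt{\frac{p_{\theta_i}(X^{(j)}\mid Y^{(j)})}{p(X^{(j)}\mid Y^{(j)})}}\le\frac J\delta\,B(\theta_i)^n\quad\text{for all }i .$$
Consider the cell that contains $\hat\theta$. The empirical objective at $\hat\theta$ is at least its value at $\theta^*$, so the left side is at least $e^{-n\epsilon/4}$. Also $B(\theta_i)\le e^{\epsilon/4}B(\hat\theta)$. Hence
$$1-B(\hat\theta)\le-\log B(\hat\theta)\le\frac{\log(J/\delta)}n+\frac\epsilon2 .$$

**Step 2: the joint laws are close.** Put $q=p_{\hat\theta}$, $f=\sqrt{p/q}$ and $b(y)=\sum_x\sqrt{p(x\mid y)q(x\mid y)}$. By Cauchy–Schwarz,
$$D_{\rm TV}(q,p)^2\le1-\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2=\mathrm{Var}_q(f).$$
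The mask rule is the same under both laws, so $f(x)^2=p(x,y)/q(x,y)$ for every possible pair $(x,y)$. The Dirichlet form of $f$ under $q$ is therefore
$$\sum_yp(y)\big(1-b(y)^2\big)\le2\sum_yp(y)\big(1-b(y)\big)=2\big(1-B(\hat\theta)\big).$$
The Poincaré inequality for $q$ and Step 1 give the bound. The last claim follows from Theorem 3(b). ∎

## H Proof of Proposition 2: The rate fails for entropy

Write $\gamma=1/T$ and $p=p_\beta$. All limits are taken as $\beta\to\infty$ with $N$ fixed. The normalizing constant of $p$ tends to one.

For the lower bound, let $q$ be the point mass at $\mathbf 1$. Then $D_{\rm KL}(q,p)=\beta N^\gamma+o(1)$. Each conditional divergence with $|K|=k$ equals $\beta(N^\gamma-(N-k)^\gamma)+o(1)$. Their ratio has the claimed limit.

For the upper bound, put $\phi(a\mid c)=a\log(a/c)-a+c\ge0$ and $\phi(a)=\phi(a\mid1)$. For a density $f=q/p$, let
$$\mathrm{Ent}(f)=D_{\rm KL}(q,p)=\sum_xp(x)\phi(f(x)).$$
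Write $y\lessdot x$ if $y$ is obtained from $x$ by changing a one to a zero, and let $c_{xy}$ be the $p$-weighted mean of $f$ on $\{x,y\}$. The sum of the $N$ single-site conditional divergences is
$$\mathcal D(f)=\sum_{y\lessdot x}\big[p(x)\phi(f(x)\mid c_{xy})+p(y)\phi(f(y)\mid c_{xy})\big].$$

It suffices to show that $\liminf\mathcal D(f)/\mathrm{Ent}(f)\ge\gamma$ along every sequence $\beta\to\infty$ with nonconstant densities $f=f_\beta$. By continuity we may take them positive. Passing to subsequences, we may assume that each $f(x)$ converges in $[0,\infty]$ and that
$$\omega(x)=\lim\frac{p(x)\phi(f(x))}{\mathrm{Ent}(f)}$$
exists for every $x$. These limits sum to one.

**Step 1: the origin contributes nothing.** Let $u=1-p(0)\to0$, and let $\bar f\le1/u$ be the conditional mean of $f$ off the origin. Taylor's formula gives
$$\phi(z)=(z-1)^2\int_0^1\frac{1-t}{1+t(z-1)}\,dt,$$
so $\phi(z)/(z-1)^2$ is decreasing and at most one. Since $f$ has mean one,
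$$\phi(f(0))\le(f(0)-1)^2=\frac{(\bar f-1)^2}{(1/u-1)^2}\le\frac{\phi(\bar f)}{\phi(1/u)}\le\frac{\mathrm{Ent}(f)}{u\,\phi(1/u)} .$$
The last step is Jensen's inequality. As $u\phi(1/u)=\log(1/u)-1+u\to\infty$, we get $\omega(0)=0$.

**Step 2: one edge.** Fix $x$ with $\omega(x)>0$, and fix $y\lessdot x$. Put $a=f(x)$, $c=c_{xy}$, $\psi=|x|^\gamma$ and $\Delta=|x|^\gamma-|y|^\gamma\in(0,\psi]$. By convexity,
$$p(y)\phi(c)\le\mathrm{Ent}(f)=O\big(p(x)\phi(a)\big),$$
so $\phi(c)=O(e^{-\beta\Delta})\,\phi(a)$. We claim that
$$\liminf\frac{\phi(a\mid c)}{\phi(a)}\ge\frac\Delta\psi.\tag{H.1}$$

Suppose first that $a$ stays bounded. Then $c\to1$. On bounded sets $\phi(z)$ is comparable to $(z-1)^2$, so $c-1=o(|a-1|)$. Hence
$$\phi(a\mid c)=\phi(a)-(a-1)\log c+(c-1-\log c)\ge(1-o(1))\,\phi(a).$$

Suppose instead that $a\to\infty$. Since $a\le1/p(x)$, we have $\log a\le\beta\psi+o(1)$. Since $\phi(c)\ge c$ for $c\ge e^2$, it follows that $c\le\max\{e^2,\,O(\beta e^{-\beta\Delta})\,a\}$. Therefore
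$$\log(a/c)\ge\min\{\log a-2,\ \beta\Delta-O(\log\beta)\}\ge\Big(\frac\Delta\psi-o(1)\Big)\log a .$$
Now $\phi(a\mid c)\ge a(\log(a/c)-1)$ and $\phi(a)\le a\log a$, which proves (H.1).

**Step 3: summing over edges.** Concavity of $t\mapsto t^\gamma$ gives $\Delta/\psi\ge\gamma/|x|$, and each $x$ has $|x|$ lower neighbors. Steps 1 and 2 give
$$\liminf\frac{\mathcal D(f)}{\mathrm{Ent}(f)}\ge\sum_{x\ne0}\omega(x)\,|x|\cdot\frac\gamma{|x|}=\gamma .$$
Since $C_1^{\rm ent}(p)=N\sup_f\mathrm{Ent}(f)/\mathcal D(f)$, we conclude that $\limsup C_1^{\rm ent}(p_\beta)\le NT$. ∎
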